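\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage{booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\BR}{\mathrm{BayesRegret}}

\title{Thompson Sampling and the Exact Price of $\alpha$-Stable Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Regret bounds for bandits with $\alpha$-stable noise are usually derived from moments, so they worsen as $\alpha$ decreases and say nothing for $\alpha\le1$. We determine the true order of the regret when arbitrary bounded payoffs, stochastic or adversarial, are observed through symmetric $\alpha$-stable noise. With $K$ arms, horizon $T$ and $N=T/K$, the minimax regret has order $\sqrt{KT}$ for $\alpha<1$, order $\sqrt{KT\log\log N}$ for $\alpha=1$, and order $\sqrt{KT}\,(\log N/\log\log N)^{(\alpha-1)(2-\alpha)/(2\alpha)}$ for $1<\alpha\le2$. The heaviest tails therefore cost only a constant factor, and the hardest exponent is $\alpha=\sqrt2$. These rates are cases of one formula, valid for every scale mixture of normals whose characteristic function $\varphi$ meets a mild growth condition, with no assumption on the tails. Thompson Sampling meets this bound in Bayes regret under every prior. We also prove, for all scale mixtures of normals, that $O(\sqrt{KT})$ regret is possible if and only if the variance is finite or $\int_1^\infty u^{-2}\log\varphi(u)\,du$ converges.
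\end{abstract}

\section{Introduction}
In the multi-armed bandit problem an agent repeatedly picks one of $K$ arms and sees the reward of that arm alone. For bounded rewards, the best achievable regret over $T$ rounds has order $\sqrt{KT}$, whether the rewards are random or chosen by an adversary~\cite{ACFS02,AB09}. Thompson Sampling (TS)~\cite{Tho33} reaches this order in Bayes regret under any prior~\cite{LS19}.

Rewards in finance and in networks are often disturbed by very large shocks. If all that is known is a bound on a moment of order $p\in(1,2)$, the minimax regret rises to $K^{1-1/p}T^{1/p}$~\cite{BCL13,HDH22}. Dubey and Pentland~\cite{DP19} proposed a more specific model, in which every arm is disturbed by the same known symmetric $\alpha$-stable law. They represented this law as a scale mixture of normals, and gave a Bayes regret bound of $\tilde O((KT)^{1/p})$, for $1<p<\alpha$, for a truncated form of TS. Their analysis uses the noise law only through its moments. It leaves open how much $\alpha$-stable noise really costs, whether TS pays more than it must, and what happens when $\alpha\le1$.

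We answer these questions. We keep the noise model of~\cite{DP19}, and let the payoffs under the noise be arbitrary bounded numbers that may change from round to round. Rewards then need not be symmetric, so medians and clipped means can rank the arms incorrectly. The agent has to estimate an average payoff through noise that may have no average itself. We show that the difficulty depends on the \emph{smoothness} of the noise as well as on its tails. Our contributions are the following.
\begin{enumerate}
\item We find the minimax regret, up to constant factors, for scale mixtures of normals. If the noise $\xi$ has characteristic function $\varphi$, it is
\begin{equation}\label{eq:main}
\sqrt{KT\,\bigl(1+\E[\xi^2;|\xi|\le L]\bigr)},\quad\text{where}\quad
L=e+\int_1^\infty\min\Bigl\{\log\frac1{\varphi(u)},\,\frac{\log(T/K)}{\log L}\Bigr\}\frac{du}{u^2}.
\end{equation}
The upper bound holds for every mixture. The lower bound uses one growth condition, which holds whenever $-\log\varphi$ is regularly varying.
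\item We show that TS, with no truncation or tuning, meets this bound in Bayes regret under every prior. A mirror descent algorithm that needs only $\varphi$ meets it on every payoff sequence.
\item We characterize, among all scale mixtures of normals, those that permit $O(\sqrt{KT})$ regret.
\item We deduce the minimax regret for every $\alpha\in(0,2]$. It is not monotone in $\alpha$.
\end{enumerate}
Section~\ref{sec:prelim} describes the problem and the noise laws. Section~\ref{sec:main} presents the results with proof sketches, and Section~\ref{sec:examples} evaluates them for standard distributions. We then discuss related work and conclude. Complete proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Thompson Sampling}
\textit{The $K$-Armed Bandit Problem:} Let $T\ge K\ge2$ and $N=T/K$. An instance is a table $\mu$ of payoffs $\mu_t(k)\in[-1,1]$, for $t\in[T]$ and $k\in[K]$, hidden from the agent. In round $t$:
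\begin{enumerate}
\item The agent selects an arm $a_t$, using its past observations and its own randomness.
\item It observes $r_t=\mu_t(a_t)+\xi_t$.
\end{enumerate}
The $\xi_t$ are i.i.d.\ copies of a variable $\xi$ of known law, independent of $\mu$ and of the agent's randomness. Let $k^*$ be the first arm that maximizes $\sum_t\mu_t(k)$. The regret of a policy $\pi$ and the minimax regret are
\[
R(T,\pi,\mu)=\E\sum_{t=1}^T\bigl(\mu_t(k^*)-\mu_t(a_t)\bigr),\qquad R^*(K,T)=\inf_\pi\sup_\mu R(T,\pi,\mu).
\]
The noise cancels when two strategies are compared, so these quantities are defined even if $\xi$ has no mean. The model of~\cite{DP19} is the case in which $\mu_t(k)$ does not depend on $t$.

\medskip\noindent\textit{Thompson Sampling (TS):} Given a prior on $\mu$, the policy $\pi^{TS}$ draws a table from the exact posterior in each round, and plays the best arm of that table. Equivalently, it draws $a_t$ from the posterior law of $k^*$. We write $\BR(T,\pi)$ for the average of $R(T,\pi,\mu)$ over the prior.

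\subsection{$\alpha$-Stable Distributions and Scale Mixtures of Normals}
\begin{definition}[\cite{AM74}]
The variable $\xi$ is a \textbf{scale mixture of normals} if $\xi=\sqrt\lambda Z$, where $Z$ is standard normal and $\lambda>0$ is independent of $Z$.
\end{definition}
We assume this form throughout. Writing $\phi_\lambda$ for the $\mathcal N(0,\lambda)$ density, we set
\[
f(x)=\E\,\phi_\lambda(x),\qquad\varphi(u)=\E\,e^{-\lambda u^2/2},\qquad w(u)=-\log\varphi(u),\qquad V(x)=1+\E[\xi^2;|\xi|\le x].
\]
Thus $f$ is the density of $\xi$, $\varphi$ is its characteristic function, and $V$ measures its truncated variance. The symmetric $\alpha$-stable law of scale $\sigma$ is the mixture with $w(u)=|\sigma u|^\alpha$. For $\alpha<2$ its density has order $|x|^{-1-\alpha}$ at infinity~\cite{ST94}.

\begin{fact}\label{fact}
For all $u,x>0$ and $t\ge1$:
\begin{enumerate}
\item[(i)] $w$ is an increasing continuous bijection of $[0,\infty)$, and $w(tu)\le t^2w(u)$.
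\item[(ii)] $f$ is even, and is continuous and decreasing on $(0,\infty)$. Moreover $f(1)\le1/2$, and $y\mapsto\log f(\sqrt y)$ is convex.
\item[(iii)] $x^3f(x)\le2V(x)$ and $V(tx)\le t^3V(x)$.
\end{enumerate}
\end{fact}
The inequality in (i) is Jensen's, the convexity in (ii) follows from H\"older's inequality, and (iii) follows from the monotonicity of $f$.

\section{The Price of the Noise}\label{sec:main}
\subsection{The Extrapolation Length}
Define
\[
J(m)=\int_1^\infty\frac{\min\{w(u),m\}}{u^2}\,du,\qquad0\le m\le\infty.
\]
\begin{definition}
For $N\ge1$, the \textbf{extrapolation length} $L_N$ is the solution $L\ge e$ of
\[
L=e+J\Bigl(\frac{\log N}{\log L}\Bigr).
\]
\end{definition}
The right side is continuous and nonincreasing in $L$, so there is exactly one solution. Since $J(m)\le m$, we have $L_N\le e+\log N$.

The sharp lower bound assumes that, for some $\Lambda\ge2$,
\begin{equation}\tag{R}
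w(\Lambda u)\ge2w(u)\qquad\text{whenever }u\ge1\text{ and }w(u)\ge\Lambda u.
\end{equation}
This excludes only long plateaus of $w$ at frequencies where $w(u)$ is much larger than $u$. It holds vacuously for large $\Lambda$ if $w(u)=O(u)$ at infinity. It also holds if $w$ is regularly varying at infinity, with any index.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on an upper bound for $w(1)$ and, where (R) is assumed, on $\Lambda$.

\subsection{Nearly Unbiased Transforms}
\begin{definition}
A bounded measurable $g:\mathbb R\to\mathbb R$ is a \textbf{$(\delta,M)$-transform} if, for all $\theta\in[-1,1]$,
\[
|\E\,g(\theta+\xi)-\theta|\le\delta\qquad\text{and}\qquad\E\,g(\theta+\xi)^2\le M.
\]
\end{definition}
The function $h(\theta)=\E\,g(\theta+\xi)$ has to be almost linear only on $[-1,1]$. However, $h$ inherits the smoothness of the noise, and a very smooth function cannot leave a straight line quickly. If $h$ is forced to follow the line up to distance $L$, then $g$ must pay for the variance of the noise up to that distance. The next two lemmas, which are the core of the paper, identify this distance as $L_N$.

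\begin{lemma}[Construction]\label{lem:up}
For every $N\ge1$ there is a $(C/N,\,CV(L_N))$-transform $g$ with $\|g\|_\infty\le CL_N$.
\end{lemma}
\textit{Proof-sketch.} A signed kernel of bounded mass converts the noise, up to a small error, into a sum of uniform variables with range $O(L_N)$. We apply it to a function that is linear on that range. A band-limited correction then makes the remaining bias vanish to high order at the origin.

\begin{lemma}[Converse]\label{lem:low}
There are constants $L_0$ and $c$ such that, for $L\ge L_0$, every $(\delta,M)$-transform has $M\ge cV(L)$ in each of the following cases.
\begin{enumerate}
\item[(i)] Condition \textup{(R)} holds, $L=L_N$, and $\delta\le N^{-1/4}$.
\item[(ii)] $J(\infty)=\infty$, and $\delta$ is below a positive threshold that depends on $L$ and on the noise law.
\end{enumerate}
\end{lemma}
\textit{Proof-sketch.} Discarding the rare small values of $\lambda$ turns $h$ into an entire function. We use a sequence of such approximations to extend the estimate $h(x)\approx x$ outwards, giving up accuracy for distance at each step. A comparison of $\lambda$ with the larger of two independent copies of $\lambda$ then turns this estimate into a bound on the second moment.

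\subsection{Regret Analysis}
\begin{theorem}[Regret Bound]\label{thm:ts}
For every scale mixture of normals and every prior on the payoff table,
\[
\BR(T,\pi^{TS})\le C\sqrt{KT\,V(L_N)}.
\]
\end{theorem}
\textit{Proof-sketch.} A transform bounds a difference of mean payoffs by a Hellinger distance between reward distributions. The potential argument of~\cite{LS19} controls the sum of these distances.

The transform appears only in the analysis, and TS itself runs on the raw rewards. When the payoffs do not depend on $t$, the same proof with $g=\sin$ gives
\begin{equation}\label{eq:fixed}
\BR(T,\pi^{TS})\le\frac{\sqrt{8KT}}{\varphi(1)\cos1}.
\end{equation}
So the rate $(KT)^{1/p}$ is not optimal in the model of~\cite{DP19}. The factor $V(L_N)$ arises only when payoffs vary from pull to pull.

\subsection{A Prior-Free Algorithm}
Exact posterior sampling can be expensive. Algorithm~\ref{alg} instead passes transformed rewards to the mirror descent method of~\cite{AB09}. It uses the divergence $\mathcal B(p,q)=\sum_k(\sqrt{p_k}-\sqrt{q_k})^2/\sqrt{q_k}$. The transform is built once from $\varphi$, and the density of the noise is never evaluated.

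\begin{algorithm}[t]
\caption{Mirror Descent on Transformed Rewards}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: a $(\delta,M)$-transform $g$ with $M\ge1$ and $\|g\|_\infty\le G$.
\STATE Set $\eta=(MT)^{-1/2}$, $\gamma=4\eta^2G^2$, and $p_1$ uniform. If $K\gamma>1$, play arbitrarily instead.
\FOR{$t=1,\dots,T$}
\STATE Draw $a_t\sim p_t$ and observe $r_t$.
\STATE Set $y_t(k)=g(r_t)\one\{a_t=k\}/p_t(k)$ and $\tilde p_t(k)=\bigl(p_t(k)^{-1/2}-\eta y_t(k)\bigr)^{-2}$.
\STATE Let $p_{t+1}$ minimize $\mathcal B(p,\tilde p_t)$ over probability vectors $p$ with $\min_kp_k\ge\gamma$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Prior-Free Regret Bound]\label{thm:md}
For every scale mixture of normals, Algorithm~\ref{alg} with the transform of Lemma~\ref{lem:up} has regret at most $C\sqrt{KT\,V(L_N)}$ on every payoff table.
\end{theorem}
\textit{Proof-sketch.} The usual analysis gives a leading term $4\sqrt{MKT}$. The bias and the range of $g$ add $O(KL_N^2)$, which is $O(\sqrt{KT})$.

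\subsection{Lower Bounds}
\begin{theorem}[Minimax Regret]\label{thm:low}
Under \textup{(R)}, for all $T\ge K\ge2$ there is a prior under which every policy has Bayes regret at least $c\sqrt{KT\,V(L_N)}$. Consequently
\[
c\sqrt{KT\,V(L_N)}\le R^*(K,T)\le C\sqrt{KT\,V(L_N)},
\]
and the supremum over priors of $\BR(T,\pi^{TS})$ obeys the same two bounds.
\end{theorem}
\begin{theorem}[Dichotomy]\label{thm:dich}
Consider any scale mixture of normals. If
\[
\E\,\xi^2<\infty\qquad\text{or}\qquad\int_1^\infty\frac{-\log\varphi(u)}{u^2}\,du<\infty,
\]
then $R^*(K,T)/\sqrt{KT}$ is bounded. Otherwise it tends to infinity as $T/K\to\infty$.
\end{theorem}
\textit{Proof-sketch.} By duality, Lemma~\ref{lem:low} yields two payoff distributions whose means are well separated, but which are hard to tell apart through the noise. We give the better one to a random arm and the worse one to all other arms.

In these instances each arm has i.i.d.\ payoffs. Both theorems therefore also describe the stochastic bandit in which each arm has an arbitrary payoff distribution on $[-1,1]$.

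\section{Examples}\label{sec:examples}
\subsection{Stable Noise}
\begin{corollary}\label{cor}
For symmetric $\alpha$-stable noise of scale $\sigma$ and $N\ge16$, up to constants depending on $\alpha$ and $\sigma$,
\[
R^*(K,T)\asymp\sqrt{KT}\times
\begin{cases}
1,&0<\alpha<1,\\[2pt]
\sqrt{\log\log N},&\alpha=1,\\[2pt]
\bigl(\log N/\log\log N\bigr)^{\frac{(\alpha-1)(2-\alpha)}{2\alpha}},&1<\alpha\le2.
\end{cases}
\]
\end{corollary}
\begin{proof}
Condition (R) holds because $w$ is a power. As $m\to\infty$, $J(m)$ has order $1$, $\log m$ and $m^{1-1/\alpha}$ in the three cases. Hence $L_N$ has order $1$, $\log\log N$ and $(\log N/\log\log N)^{1-1/\alpha}$. Finally $V(L)\asymp L^{2-\alpha}$ for $L\ge e$. Apply Theorem~\ref{thm:low}.
\end{proof}
Two effects compete. Lowering $\alpha$ makes the tails heavier, which raises $V$. It also makes the density less smooth, which shortens $L_N$. The resulting exponent is $(3-\alpha-2/\alpha)/2$, and it is largest at $\alpha=\sqrt2$.

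\subsection{Other Scale Mixtures}
The same calculation gives Table~\ref{tab}. A Linnik law has the same tail exponent as the corresponding stable law, yet always costs only a constant factor. So the tail exponent does not determine the regret. The last row shows that two noises which each cost a constant factor, such as a Gaussian and a $\frac12$-stable variable, can have a sum that costs more.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Noise & Order of $w(u)$ & Order of $L_N$ & Order of $R^*/\sqrt{KT}$\\
\midrule
Linnik, $\varphi(u)=(1+|u|^\alpha)^{-1}$, $\alpha<2$ & $\log u$ & $1$ & $1$\\
Student's $t$, $\nu<2$ degrees of freedom & $u$ & $\log\log N$ & $(\log\log N)^{1-\nu/2}$\\
Student's $t$, $2$ degrees of freedom & $u$ & $\log\log N$ & $(\log\log\log N)^{1/2}$\\
Gaussian plus $\alpha$-stable, $\alpha<2$ & $u^2$ & $\bigl(\frac{\log N}{\log\log N}\bigr)^{1/2}$ & $\bigl(\frac{\log N}{\log\log N}\bigr)^{(2-\alpha)/4}$\\
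\bottomrule
\end{tabular}
\caption{Minimax regret for other noise laws, for large $u$ and $N$.}\label{tab}
\end{table}

\section{Related Work}
Bubeck, Cesa-Bianchi and Lugosi~\cite{BCL13} introduced bandits with a bounded moment of order $p\in(1,2]$. Their rate was extended to adversarial rewards in~\cite{HDH22,ZIL25}, and adaptation to unknown moments is studied in~\cite{GM26,DN26}. Applied to stable noise with $\alpha<2$, moment bounds give a regret exponent above $1/\alpha$, and give nothing for $\alpha\le1$. Their lower bounds do not apply here, because they let the tails differ between arms.

We take the noise model and the scale mixture viewpoint from~\cite{DP19}, whose method was extended to skewed laws in~\cite{SKW22}. Our results on TS concern the exact posterior, and we make no claim about the approximate samplers in those papers. Zhong et al.~\cite{ZHYW21} handle symmetric noise without moments at a polylogarithmic cost, by repeating each action and taking medians. This requires rewards that are symmetric about a fixed value, which ours need not be. Resler and Mansour~\cite{RM19} study adversarial binary losses observed through random bit flips.

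Estimating a mean payoff through noise is a deconvolution problem for a linear functional; see~\cite{Pen17}. Donoho and Liu~\cite{DL91} and Polyanskiy and Wu~\cite{PW19} express the minimax risk of estimating a linear functional through a modulus of continuity. Our Lemma~\ref{lem:dual} is the duality argument of~\cite{PW19}. Lemma~\ref{lem:info} adapts the analysis of TS in~\cite{RVR16,LS19}, and the passage from two distributions to $K$ arms follows~\cite{ACFS02}. Our contribution is the evaluation of the modulus, in Lemmas~\ref{lem:up} and~\ref{lem:low}.

Those lemmas draw on the theory of quasi-analytic functions, where the integral in Theorem~\ref{thm:dich} is classical. Convolving uniform densities is the standard construction in the Denjoy--Carleman theorem~\cite[Section 1.3]{Hor90}. Quantitative propagation of smallness goes back to Bang; see~\cite{NSV04}. The limits of extrapolating analytic functions from inexact data are studied in~\cite{DT19,Tre20}.

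\section{Conclusion}
We determined the order of the minimax regret under symmetric $\alpha$-stable noise for every $\alpha$, as a case of formula~\eqref{eq:main}, and showed that Thompson Sampling meets it under every prior. The smoothness of the noise fixes a length, and the agent pays for the variance of the noise up to that length.

The results concern orders of growth, and the constants in our construction are very large. We also assumed that the noise law is known and symmetric. The exact order for skewed stable laws, and for mixtures that violate (R), remains to be determined.

\newpage
\section*{Appendix}
We use the Fourier transform $\int e^{iux}F(x)\,dx$, and call its support the spectrum of $F$. Since $f$ is even, $g*f(\theta)=\E\,g(\theta+\xi)$. For real $j>0$ put
\[
u_j=\max\{1,w^{-1}(j)\},\qquad b_j=j/u_j.
\]
Then $u_j$ is nondecreasing and $j\le w(u_j)\le j+w(1)$. By Fubini's theorem, $J(m)=\int_0^mdj/u_j$. In particular $J$ is $1$-Lipschitz, and for integers $1\le m\le m'$,
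\begin{equation}\label{eq:J}
b_m\le\sum_{j=1}^m\frac1{u_j}\le J(m),\qquad J(m')-J(m)\le\Bigl(\frac{m'}m-1\Bigr)b_m.
\end{equation}

\subsection*{Construction of the Transform}
Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\Pi_v$ be the function with Fourier transform $\chi(u/v)$. It has integral $1$, its $L^1$ norm does not depend on $v$, and $\int|x\Pi_v(x)|\,dx\le C/v$. We first invert the noise on a band of frequencies.

\begin{lemma}\label{lem:inv}
For every $v>0$ there is an even function $Q_v$ with Fourier transform $\chi(u/v)/\varphi(u)$ and $\|Q_v\|_1\le Ce^{12w(v)}$.
\end{lemma}
\begin{proof}
Differentiating $\varphi(u)=\E\,e^{-\lambda u^2/2}$ on $(0,\infty)$ gives
\[
|u\varphi'(u)|\le1,\qquad\int_0^\infty|\varphi'|\le1,\qquad\int_0^\infty u|\varphi''(u)|\,du\le\int_0^\infty y(y^2+1)e^{-y^2/2}dy=3.
\]
Let $\Phi(u)=\chi(u/v)/\varphi(u)$. On its support $\varphi\ge\varphi(2v)$. The product rule and Fact~\ref{fact}(i) therefore give
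\[
\int_0^\infty y|\Phi''(y)|\,dy\le C\varphi(2v)^{-3}\le Ce^{12w(v)}.
\]
As in P\'olya's criterion, $\Phi(u)=\int_0^\infty(1-|u|/y)_+\,y\Phi''(y)\,dy$. Each function $(1-|u|/y)_+$ is the Fourier transform of an even probability density, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:up}]
\textit{Step 1: parameters.} Write $L=L_N$ and $m_0=\lceil\log N/\log L+\log L\rceil$. Then $J(m_0)\le L-e+\log L+1\le2L$. Set
\[
m=m_0\quad\text{if }b_{m_0}\ge2\sqrt L,\qquad m=m_0\lceil\log L\rceil\quad\text{otherwise}.
\]
In the first case $(2/b_m)^{2m}\le L^{-m}\le1/N$. In the second case $m\ge\log N+\log L$, and~\eqref{eq:J} gives $J(m)\le2L+2\sqrt L\lceil\log L\rceil\le6L$. So in both cases
\begin{equation}\label{eq:m}
J(m)\le6L,\qquad Le^{-m}\le1,\qquad Le^{-m}\min\{1,(2/b_m)^{2m}\}\le1/N.
\end{equation}

\textit{Step 2: replacing the noise.} Let $U_a$ be the uniform density on $[-a,a]$. Since $\|U_a(\cdot-y)-U_a\|_1\le|y|/a$, there is an absolute constant $C_0\ge2$ with
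\[
\|U_a-\Pi_{v/2}*U_a\|_1\le C_0/(av)\qquad(a,v>0).
\]
Put $B=C_0e^{433}$, $\ell=12BL$ and $\kappa=U_{B/u_1}*\dots*U_{B/u_m}$. By~\eqref{eq:J} and~\eqref{eq:m}, $\kappa$ is an even probability density supported in $[-\ell/2,\ell/2]$.

For $1\le j\le m$ we have the identity
\[
1-\chi(u/u_j)=\bigl(1-\chi(u/u_j)\bigr)\bigl(1-\chi(2u/u_j)\bigr)^j.
\]
Apply one factor $1-\chi(2u/u_j)$ to each of the first $j$ uniform densities in $\kappa$. Each has half-width at least $B/u_j$, so
\begin{equation}\label{eq:kappa}
\|\kappa-\Pi_{u_j}*\kappa\|_1\le C(C_0/B)^j=Ce^{-433j}.
\end{equation}
Let $\zeta=Q_{u_m}*\kappa$. Comparing Fourier transforms shows that
\[
\zeta=Q_{2u_1}*\Pi_{u_1}*\kappa+\sum_{j=2}^mQ_{2u_j}*(\Pi_{u_j}-\Pi_{u_{j-1}})*\kappa.
\]
Lemma~\ref{lem:inv} and Fact~\ref{fact}(i) give $\|Q_{2u_j}\|_1\le Ce^{48j}$. With~\eqref{eq:kappa}, this yields $\|\zeta\|_1\le C$.

\textit{Step 3: a first transform.} Let $\psi$ be the odd function equal to $x$ on $[0,\ell]$, to $2\ell-x$ on $[\ell,2\ell]$, and to $0$ beyond. Put $g_0=\psi*\zeta$. This function is odd and $C$-Lipschitz, with $\|g_0\|_\infty\le C\ell$ and $\|g_0\|_2^2\le C\ell^3$. For $|\theta|\le1$, Fact~\ref{fact} gives
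\begin{equation}\label{eq:var}
\E\,g_0(\theta+\xi)^2\le C\,\E\bigl[(1+|\xi|)^2;|\xi|\le\ell\bigr]+f(\ell)\|g_0\|_2^2\le CV(\ell)\le CV(L).
\end{equation}
The function $h_0=g_0*f=\psi*\kappa*\Pi_{u_m}$ is bounded by $C\ell$ and has spectrum in $[-2u_m,2u_m]$. Since $\psi*\kappa(x)=x$ for $|x|\le\ell/2$, inequality~\eqref{eq:kappa} gives
\begin{equation}\label{eq:h0}
|h_0(x)-x|\le C\ell e^{-433m}\qquad(|x|\le\ell/2).
\end{equation}

\textit{Step 4: the correction.} Write $b=b_m$, and define
\[
y(x)=\Bigl(\frac{\sin(x/b)}{x/b}\Bigr)^2,\qquad W(x)=\Prob\bigl(\mathrm{Binomial}(2m,y(x))\ge m\bigr).
\]
Then $W$ is a polynomial of degree at most $2m$ in $y$, so its spectrum lies in $[-4m/b,4m/b]=[-4u_m,4u_m]$. Union bounds give $W\le(4y)^m$ and $1-W\le(4(1-y))^m$. Hence
\begin{equation}\label{eq:W}
W(x)\le(2b/|x|)^{2m},\qquad1-W(x)\le(2|x|/b)^{2m}.
\end{equation}
The function $q(x)=(h_0(x)-x)W(x)$ is square integrable and has spectrum in $[-6u_m,6u_m]$. For $|x|\le\ell/2$ it is bounded by~\eqref{eq:h0}. For $|x|>\ell/2$ we have $|q(x)|\le C\ell(4b/\ell)^{2m}$, where $4b/\ell\le2/B$. So $\|q\|_\infty\le C\ell e^{-433m}$.

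Put $g_1=Q_{6u_m}*q$. Then $g_1*f=q$. Since $\|Q_{6u_m}\|_1\le Ce^{432m}$, we get $\|g_1\|_\infty\le C\ell e^{-m}\le C$.

Finally let $g=g_0-g_1$. It is bounded by $CL$, and by~\eqref{eq:var} its second moment is at most $CV(L)$. Its bias is
\[
g*f(\theta)-\theta=(h_0(\theta)-\theta)(1-W(\theta)).
\]
For $|\theta|\le1$ this is at most $C/N$ in absolute value, by~\eqref{eq:h0},~\eqref{eq:W} and~\eqref{eq:m}.
\end{proof}

\subsection*{The Converse for Transforms}
We need three standard estimates for polynomial interpolation.

\begin{lemma}\label{lem:interp}
Let $F$ be entire, let $d\ge1$, and let $\mathcal IF$ be its interpolating polynomial at $d+1$ equally spaced nodes running from $x_0-a$ to $x_0+a$. Let $\beta\ge a$, and let $x$ be real with $|x-x_0|\le\beta$. Write $\|F\|_\rho=\max_{|z-x_0|\le\rho}|F(z)|$. Then:
\begin{enumerate}
\item[(a)] $|\mathcal IF(x)|\le(2e\beta/a)^d\max_{\mathrm{nodes}}|F|$.
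\item[(b)] $|\mathcal IF(x)|\le4(4\beta/\rho)^d\|F\|_\rho$ whenever $2a\le\rho\le2\beta$.
\item[(c)] $|F(x)-\mathcal IF(x)|\le e^{-d}\|F\|_{7\beta}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every node is within $2\beta$ of $x$. The $i$th Lagrange basis polynomial is therefore at most $(\beta d/a)^d/(i!(d-i)!)$ in absolute value at $x$. Summing over $i$ and using $d!\ge(d/e)^d$ gives (a). By Cauchy's formula, a divided difference of order $i$ is at most $2(2/\rho)^i\|F\|_\rho$ in absolute value. Newton's form of $\mathcal IF$ then gives (b). Hermite's remainder formula on the circle of radius $7\beta$ bounds the error by $\frac76\,3^{-d-1}\|F\|_{7\beta}$, which gives (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:low}]
We take $L_0$ large. In case (i) we may set $\delta=N^{-1/4}$. In both cases we may assume $0<\delta\le1/2$, so that $M\ge1/4$. It then suffices to prove $V(L)\le C(1+M)$. Since $V(L)\le1+L^2$, we may also assume $M\le L^2$.

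Let $s$ be the largest $x\in[1,L]$ with $f(x)\ge x^{-4}$, or $s=1$ if there is none. Then
\begin{equation}\label{eq:s}
V(L)\le V(s)+2.
\end{equation}
If $s<256$ we are done. So assume $s\ge256$, and put $s_0=s/256$.

Let $g$ be the transform, and define
\[
\bar g=g*U_{1/2},\qquad h=\bar g*f,\qquad D(x)=h(x)-x.
\]
Then $|D|\le\delta$ on $[-\frac12,\frac12]$, and $\int\bar g^2f\le M$ by Jensen's inequality. Steps 1--5 show that $|D|\le1$ on an interval of length comparable to $s$. Step 6 deduces the bound on $M$.

\medskip\textit{Step 1: a polynomial bound.} We claim that
\begin{equation}\label{eq:poly}
\bigl(\E|\bar g(x+\xi)|^{3/2}\bigr)^{2/3}\le L^4\qquad(|x|\le8s_0).
\end{equation}
For $|y|\le s-1$ we have $\bar g(y)^2\le\int_{y-1/2}^{y+1/2}g^2\le M/f(s)\le L^6$.

For $y\ge s-1$, write $(y-8s_0)^2=(1-\vartheta)y^2+\vartheta$, where $0\le\vartheta\le s/(10y)$. By Fact~\ref{fact}(ii), $f(y-x)\le f(y-8s_0)\le f(y)^{1-s/(10y)}$. Hence
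\[
f(y-x)^4/f(y)^3\le f(y)^{1-2s/(5y)},\qquad\text{where }2s/(5y)\le1/2.
\]
If $f(y)\le y^{-4}$, the right side is at most $y^{-2}$. Otherwise it is at most $y^{8s/(5y)}f(y)\le s^2f(y)$, because $(\log y)/y$ is decreasing. Negative $y$ are treated symmetrically. H\"older's inequality now gives
\[
\int_{|y|\ge s-1}|\bar g(y)|^{3/2}f(y-x)\,dy\le M^{3/4}\Bigl(\int_{|y|\ge s-1}\frac{f(y-x)^4}{f(y)^3}\,dy\Bigr)^{1/4}\le L^{3/2}(L^2+1)^{1/4}.
\]
The remaining $y$ contribute at most $L^{9/2}$. The total is at most $L^6$, which proves~\eqref{eq:poly}.

\medskip\textit{Step 2: entire approximations.} For $j\ge w(1)$ we have $w(u_j)=j$. Put $\tau_j=j/u_j^2=b_j^2/j$, which is nonincreasing in $j$ by Fact~\ref{fact}(i). Markov's inequality gives
\[
\Prob(\lambda\le\tau_j)\le e^{j/2}\varphi(u_j)=e^{-j/2}.
\]
Since $\bar g$ is bounded, the function
\[
D_j(z)=\E\bigl[\one\{\lambda>\tau_j\}\,\bar g*\phi_\lambda(z)\bigr]-z
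\]
is entire. We combine the identity $|\phi_\lambda(x+iy)|=\phi_\lambda(x)e^{y^2/(2\lambda)}$ with H\"older's inequality and~\eqref{eq:poly}. For $z=x+iy$ with $|z|\le8s_0$, this gives
\begin{align}
|D(x)-D_j(x)|&\le L^4e^{-j/6},\label{eq:D1}\\
|D_j(z)|&\le2L^4\exp\bigl(jy^2/(2b_j^2)\bigr),\label{eq:D2}\\
|D_{2j}(z)-D_j(z)|&\le L^4\exp\bigl(-j/6+jy^2/b_{2j}^2\bigr).\label{eq:D3}
\end{align}
In case (ii) let $A=24$. In case (i) let $A\ge24$ be an integer, depending only on $\Lambda$, such that
\begin{equation}\label{eq:A}
2^iA/20\ge\log(4e\Lambda^{i+2})+i+1\qquad\text{for all integers }i\ge0.
\end{equation}
Let $\mathcal D$ be the set of powers of $16$ that satisfy
\[
20\log L\le d\le\frac{\log(1/\delta)}{3\log L},\qquad\text{and put}\qquad\beta_d=\min\Bigl\{\frac{b_{Ad}}{7\sqrt A},\,s_0\Bigr\}.
\]
For $d\in\mathcal D$ we have $Ad\ge w(1)$, $\delta\le L^{-3d}\le e^{-4d}$ and $6L^4e^{-d/2}\le e^{-d/4}$.

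Suppose we interpolate with degree $d$ as in Lemma~\ref{lem:interp}, with $|x_0|\le s_0$ and $a\le\beta\le\beta_d$. By~\eqref{eq:D2}, $\|D_{Ad}\|_{7\beta}\le2L^4e^{d/2}$. Lemma~\ref{lem:interp}(c) and~\eqref{eq:D1} then give
\begin{equation}\label{eq:basic}
|D(x)|\le|\mathcal ID_{Ad}(x)|+3L^4e^{-d/2}\qquad(|x-x_0|\le\beta).
\end{equation}

\medskip\textit{Step 3: a short extension.} Let $d\in\mathcal D$, $\rho\le s_0$ and $0<\beta\le\min\{\beta_d,2\rho\}$. We claim that
\[
|D|\le e^{-4d}\text{ on }[-\rho,\rho]\quad\Longrightarrow\quad|D|\le e^{-d/4}\text{ on }[-\rho-\beta/2,\rho+\beta/2].
\]
Interpolate on $[\rho-\beta,\rho]$, so that $x_0=\rho-\beta/2$ and $a=\beta/2$. At the nodes, $|D_{Ad}|\le2L^4e^{-4d}$ by~\eqref{eq:D1}. For $|x-x_0|\le\beta$, Lemma~\ref{lem:interp}(a) gives $|\mathcal ID_{Ad}(x)|\le2L^4(4e)^de^{-4d}\le2L^4e^{-d}$. Now~\eqref{eq:basic} proves the claim on $[\rho,\rho+\beta/2]$. The left end is treated in the same way.

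\medskip\textit{Step 4: a long extension.} In case (i), let $d\in\mathcal D$ satisfy $\beta_d\ge\Lambda$. We claim that $|D|\le e^{-d/4}$ on $[-\beta_d,\beta_d]$.

Put $\beta=\beta_d$, $j_i=2^iAd$ and $\rho_i=\beta\Lambda^{-i}$. Let $n\ge0$ be the largest integer with $\rho_n\ge\Lambda$, so that $\beta<\Lambda^{n+2}$. Condition (R) at $u=u_j$ shows that $b_j\ge\Lambda$ implies $u_{2j}\le\Lambda u_j$, and hence $b_{2j}\ge b_j/\Lambda$. Since $b_{j_0}\ge4\beta$, induction gives $b_{j_i}\ge4\rho_i$ for $0\le i\le n$. Write
\[
D_{Ad}=D_{j_n}-\sum_{i=1}^nH_i,\qquad H_i=D_{j_i}-D_{j_{i-1}}.
\]
By~\eqref{eq:D3}, $|H_i(z)|\le L^4e^{-j_i/12+j_i/32}\le L^4e^{-j_i/20}$ for $|z|\le\rho_i$.

Interpolate on $[-\frac12,\frac12]$ and let $|x|\le\beta$. Lemma~\ref{lem:interp}(b) and~\eqref{eq:A} give
\[
\sum_{i=1}^n|\mathcal IH_i(x)|\le4L^4\sum_{i=1}^n(4\Lambda^i)^de^{-j_i/20}\le4L^4\sum_{i\ge1}e^{-(i+1)d}\le L^4e^{-d}.
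\]
Lemma~\ref{lem:interp}(a),~\eqref{eq:D1} and~\eqref{eq:A} give
\[
|\mathcal ID_{j_n}(x)|\le(4e\beta)^d\bigl(\delta+L^4e^{-j_n/6}\bigr)\le(4eL)^dL^{-3d}+L^4(4e\Lambda^{n+2})^de^{-j_n/6}\le2L^4e^{-d}.
\]
The claim follows from~\eqref{eq:basic}.

\medskip\textit{Step 5: iteration.} Start with $\rho=1/2$, and go through $\mathcal D$ in decreasing order, stopping early if $\rho$ reaches $s_0$. Before degree $d$ is used, we have $|D|\le e^{-4d}$ on $[-\rho,\rho]$. We enlarge $\rho$ so that $|D|\le e^{-d/4}$ on the new interval. This is the bound needed for the next degree, $d/16$. We will use the following consequence of~\eqref{eq:J}:
\begin{equation}\label{eq:tele}
15\,b_{Ad}\ge J(16Ad)-J(Ad).
\end{equation}

In case (i), degree $d$ increases $\rho$ by $\beta_d/(2\Lambda)$. If $\beta_d/\Lambda\le2\rho$, this is Step 3 with $\beta=\beta_d/\Lambda$. Otherwise $\beta_d\ge\Lambda$ and $\beta_d\ge\rho+\beta_d/(2\Lambda)$, so it follows from Step 4.

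Let $m=\log N/\log L$, so that $m\ge J(m)=L-e$. The set $\mathcal D$ consists of the powers of $16$ in $[20\log L,m/12]$, and is nonempty for $L\ge L_0$. Its least element is at most $320\log L$, and its greatest element $d$ satisfies $16Ad\ge m$. Summing~\eqref{eq:tele} gives
\[
15\sum_{d\in\mathcal D}b_{Ad}\ge J(m)-320A\log L\ge L/2.
\]
Hence $\sum_{d\in\mathcal D}\beta_d\ge\min\{s_0,cL\}\ge cs$.

In case (ii), use Step 3 alone, with $\beta=\min\{\beta_d,1\}$. Since $J(\infty)=\infty$, inequality~\eqref{eq:tele} shows that $\sum\min\{\beta_d,1\}$ diverges when taken over all powers of $16$ above $20\log L$. So $\rho$ reaches $s_0$ once $\delta$ is small enough, in terms of $L$ and the noise law only.

In both cases we obtain a radius $\rho$ with $cs\le\rho\le s$ such that
\begin{equation}\label{eq:lin}
|h(x)-x|\le1\qquad(|x|\le\rho).
\end{equation}

\medskip\textit{Step 6: from linearity to variance.} For $t>0$ define $\Gamma(t)=\E\int\bar g^2\phi_{\max(\lambda,t)}$. If $\lambda'$ is an independent copy of $\lambda$, then $\phi_{\max(\lambda,\lambda')}\le\phi_\lambda+\phi_{\lambda'}$. Therefore
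\begin{equation}\label{eq:max}
\E\,\Gamma(\lambda')\le2\int\bar g^2f\le2M.
\end{equation}
Suppose that $\rho\ge4$. Let $16\le t\le\rho^2$ and $Y\sim\mathcal N(0,t/2)$. The event $\sqrt t/2\le|Y|\le\sqrt t$ has a fixed positive probability, and on it $|h(Y)|\ge\sqrt t/4$ by~\eqref{eq:lin}. Hence
\[
c\sqrt t\le\E|h(Y)|\le\E\int|\bar g|\,\phi_{\lambda+t/2}.
\]
The ratio $v=(\lambda+t/2)/\max(\lambda,t)$ lies in $[\frac12,\frac32]$, so
\[
\int\frac{\phi_{\lambda+t/2}^2}{\phi_{\max(\lambda,t)}}=\frac1{\sqrt{v(2-v)}}\le2.
\]
The Cauchy--Schwarz inequality now gives $\Gamma(t)\ge ct$ for $16\le t\le\rho^2$.

For fixed $x$ and $\lambda$, the quantity $\sqrt t\,\phi_{\max(\lambda,t)}(x)$ is nondecreasing in $t$. So $\Gamma(t)\ge c\rho^3/\sqrt t$ for $t\ge\rho^2$. It follows that, for every $t>0$,
\[
\int_{-\rho}^\rho x^2\phi_t(x)\,dx\le\min\{t,\rho^3/\sqrt t\}\le16+C\,\Gamma(t).
\]
Setting $t=\lambda'$ and using~\eqref{eq:max} gives $V(\rho)\le17+CM$. This bound is trivial if $\rho<4$. Finally,~\eqref{eq:s} and Fact~\ref{fact}(iii) give $V(L)\le(s/\rho)^3V(\rho)+2\le C(1+M)$.
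\end{proof}

\subsection*{Regret Analysis: Thompson Sampling}
\begin{lemma}\label{lem:info}
Let $g$ be bounded and measurable, with $\E\,g(\theta+\xi)^2\le M$ for $|\theta|\le1$, and let $h=g*f$. Under any prior, TS satisfies
\[
\E\sum_{t=1}^T\bigl[h(\mu_t(k^*))-h(\mu_t(a_t))\bigr]\le\sqrt{8MKT}.
\]
\end{lemma}
\begin{proof}
Condition on the history before round $t$, and let $p_t$ be the posterior law of $k^*$. Let $P_a$ be the density of $\mu_t(a)+\xi_t$, and let $P_{a|k}$ be its density given also $k^*=k$. Put $H_{t,a}^2=\int(\sqrt{P_{a|a}}-\sqrt{P_a})^2$. Arms of posterior probability zero are omitted.

Given the history, $a_t$ has law $p_t$ and is independent of $\mu$. So the conditional expectation of the $t$th summand is
\[
\sum_ap_t(a)\int g\,(P_{a|a}-P_a)\le2\sqrt M\sum_ap_t(a)H_{t,a}.
\]
Here we used the Cauchy--Schwarz inequality and $\int g^2(\sqrt{P_{a|a}}+\sqrt{P_a})^2\le4M$.

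By Bayes' rule, $p_{t+1}(k)=p_t(k)P_{a_t|k}(r_t)/P_{a_t}(r_t)$. The conditional expected decrease of $\sum_k\sqrt{p_t(k)}$ in round $t$ is therefore
\[
\sum_{a,k}p_t(a)\sqrt{p_t(k)}\Bigl(1-\int\sqrt{P_{a|k}P_a}\Bigr)\ge\frac12\sum_ap_t(a)^{3/2}H_{t,a}^2.
\]
Since $0\le\sum_k\sqrt{p_t(k)}\le\sqrt K$, summing over $t$ gives $\E\sum_{t,a}p_t(a)^{3/2}H_{t,a}^2\le2\sqrt K$. Hence
\[
\E\sum_{t,a}p_t(a)H_{t,a}\le\Bigl(\E\sum_{t,a}\sqrt{p_t(a)}\Bigr)^{1/2}\bigl(2\sqrt K\bigr)^{1/2}\le\sqrt{2KT}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ts} and of~\eqref{eq:fixed}]
For a $(\delta,M)$-transform, Lemma~\ref{lem:info} gives $\BR(T,\pi^{TS})\le\sqrt{8MKT}+2\delta T$. With the transform of Lemma~\ref{lem:up}, $\delta T=CK\le C\sqrt{KT}$, and the theorem follows.

For~\eqref{eq:fixed}, take $g=\sin$. Then $M=1$ and $h=\varphi(1)\sin$, so $h'\ge\varphi(1)\cos1$ on $[-1,1]$. When the payoffs do not depend on $t$, we have $\mu_t(k^*)\ge\mu_t(a_t)$ in every round. Each summand in Lemma~\ref{lem:info} is then at least $\varphi(1)\cos1$ times the regret of its round.
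\end{proof}

\subsection*{Regret Analysis: The Prior-Free Algorithm}
\begin{proof}[Proof of Theorem~\ref{thm:md}]
We show that the regret of Algorithm~\ref{alg} is at most
\begin{equation}\label{eq:md}
4\sqrt{MKT}+8KG^2/M+2\delta T.
\end{equation}
If $K\gamma>1$, the middle term equals $2K\gamma T>2T$, and there is nothing to prove.

Otherwise $v_k=\eta y_t(k)\sqrt{p_t(k)}$ satisfies $|v_k|\le\eta G/\sqrt\gamma=1/2$. So $\sqrt{\tilde p_t(k)}=\sqrt{p_t(k)}/(1-v_k)$, and
\[
\mathcal B(p_t,\tilde p_t)=\sum_k\sqrt{p_t(k)}\,\frac{v_k^2}{1-v_k}\le2\eta^2\sum_kp_t(k)^{3/2}y_t(k)^2.
\]
The expectation of the right side is at most $2\eta^2M\sqrt K$.

Let $q$ put mass $\gamma$ on each arm other than $k^*$, and the remaining mass on $k^*$. The function $\mathcal B$ is the Bregman divergence of $-2\sum_k\sqrt{p_k}$. The three-point identity and the Pythagorean inequality for Bregman projections give
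\[
\eta\langle q-p_t,y_t\rangle\le\mathcal B(q,p_t)-\mathcal B(q,p_{t+1})+\mathcal B(p_t,\tilde p_t).
\]
Since $\mathcal B(q,p_1)\le2\sqrt K$, we obtain
\[
\E\sum_t\langle q-p_t,y_t\rangle\le2\sqrt K/\eta+2\eta MT\sqrt K=4\sqrt{MKT}.
\]
The conditional mean of $y_t(k)$ is within $\delta$ of $\mu_t(k)$. Replacing $q$ by the point mass at $k^*$ costs at most $2K\gamma T=8KG^2/M$. This proves~\eqref{eq:md}.

For the transform of Lemma~\ref{lem:up}, the last two terms of~\eqref{eq:md} are at most $CKL_N^2\le CK\sqrt N=C\sqrt{KT}$.
\end{proof}

\subsection*{Lower Bounds}
For a probability measure $\nu$ on $[-1,1]$, write $\bar\nu$ for its mean and $P_\nu=\nu*f$. Define
\[
\omega(\varepsilon)=\sup\bigl\{\bar\nu_1-\bar\nu_0:\ \chi^2(P_{\nu_0}\|P_{\nu_1})\le\varepsilon^2\bigr\},\qquad0<\varepsilon\le1/2,
\]
where $\chi^2$ is the chi-squared divergence. Taking $\nu_1$ and $\nu_0$ on $\{-1,1\}$, with means $0$ and $-\varepsilon$, shows by data processing that $\omega(\varepsilon)\ge\varepsilon$.

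\begin{lemma}[after Proposition 4 of~\cite{PW19}]\label{lem:dual}
Let $v=2\omega(\varepsilon)/\varepsilon$. Then a $(v\varepsilon,2v^2)$-transform exists.
\end{lemma}
\begin{proof}
For bounded continuous $g$, consider
\[
\Xi(\nu_0,\nu_1;g)=\bar\nu_1-\bar\nu_0+\int g\,(P_{\nu_0}-P_{\nu_1})+\varepsilon\sqrt{\mathrm{Var}_{P_{\nu_1}}(g)}.
\]
This is convex in $g$. It is concave and weakly continuous in $(\nu_0,\nu_1)$, which ranges over a compact convex set. Ky Fan's minimax theorem~\cite{Fan53} therefore gives $\inf_g\max\Xi=\max\inf_g\Xi$.

We have $\chi^2(P\|Q)=\sup\{(\int g\,(P-Q))^2:\mathrm{Var}_Q(g)\le1\}$. So $\inf_g\Xi$ equals $\bar\nu_1-\bar\nu_0$ if $\chi^2(P_{\nu_0}\|P_{\nu_1})\le\varepsilon^2$, and equals $-\infty$ otherwise. Hence some $g$ has $\Xi\le2\omega(\varepsilon)=v\varepsilon$ for all $\nu_0,\nu_1$.

Taking equal point masses gives $\mathrm{Var}\,g(\theta+\xi)\le v^2$ for $|\theta|\le1$. Taking distinct point masses shows that $\theta-g*f(\theta)$ varies by at most $v\varepsilon$ on $[-1,1]$. After we add a constant to $g$, its bias is at most $v\varepsilon$. Its second moment is then at most $v^2+(1+v\varepsilon)^2\le2v^2$, because $v\ge2$ and $\varepsilon\le1/2$.
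\end{proof}

\begin{lemma}\label{lem:bandit}
Let $\varepsilon=(8N)^{-1/2}$. There is a prior under which every policy has Bayes regret at least $T\omega(\varepsilon)/8$.
\end{lemma}
\begin{proof}
Choose $\nu_0,\nu_1$ with $\chi^2(P_{\nu_0}\|P_{\nu_1})\le\varepsilon^2$ and $\Delta=\bar\nu_1-\bar\nu_0\ge\omega(\varepsilon)/2$. The Kullback--Leibler divergence $\mathrm{KL}(P_{\nu_0}\|P_{\nu_1})$ is then also at most $\varepsilon^2$. Under $\E_k$, let all payoffs be independent, with law $\nu_1$ on arm $k$ and $\nu_0$ on the other arms. Under $\E_0$, let all have law $\nu_0$. The prior picks $k\in[K]$ uniformly.

Let $n_k$ be the number of pulls of arm $k$. The chain rule and Pinsker's inequality give $\E_kn_k\le\E_0n_k+T\sqrt{\varepsilon^2\E_0n_k/2}$. Averaging over $k$, we get
\[
\frac1K\sum_k\E_kn_k\le\frac TK+T\sqrt{\varepsilon^2N/2}\le\frac{3T}4.
\]
Under $\E_k$, the expected regret against arm $k$ is $\Delta(T-\E_kn_k)$, and the regret against $k^*$ is no smaller. So the Bayes regret is at least $\Delta T/4$.
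\end{proof}

In the last two proofs, let $\varepsilon=(8N)^{-1/2}$ and $v=2\omega(\varepsilon)/\varepsilon\ge2$. By Lemma~\ref{lem:bandit}, there is a prior under which every policy has Bayes regret at least $cv\sqrt{KT}$. In particular $R^*(K,T)\ge cv\sqrt{KT}$.

\begin{proof}[Proof of Theorem~\ref{thm:low}]
We must show that $v^2\ge cV(L_N)$. Since $V(L_N)\le2L_N^2$, this is clear if $L_N$ is below a constant or if $v\ge L_N$. In the remaining case $L_N$ is large, hence so is $N$, and
\[
v\varepsilon\le(e+\log N)(8N)^{-1/2}\le N^{-1/4}.
\]
Lemma~\ref{lem:dual} and Lemma~\ref{lem:low}(i) then give $2v^2\ge cV(L_N)$. The upper bounds are Theorems~\ref{thm:ts} and~\ref{thm:md}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
The integral in the statement is $J(\infty)$. If it is finite, then $L_N\le e+J(\infty)$. If $\E\,\xi^2$ is finite, then $V$ is bounded. In either case Theorem~\ref{thm:md} gives $R^*(K,T)=O(\sqrt{KT})$.

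Now let both be infinite, and suppose that $v\le v_0$ along a sequence $N\to\infty$. Lemma~\ref{lem:dual} then provides $(\delta,2v_0^2)$-transforms with $\delta$ arbitrarily small. By Lemma~\ref{lem:low}(ii), $2v_0^2\ge cV(L)$ for every $L\ge L_0$. This contradicts $\E\,\xi^2=\infty$. Hence $v\to\infty$, and so $R^*(K,T)/\sqrt{KT}\to\infty$.
\end{proof}

\end{document}
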